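# A sharp threshold for non-adaptive group testing in communities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many non-adaptive group tests are needed to identify every infected member of a population organized in known families. We use the probabilistic community model of Nikolopoulos et al., with sparse family infections and growing family size, and also allow hidden infection rates that vary between families. We find a sharp threshold, including its leading constant. Below it, every test matrix and decoder fails with probability tending to one. Above it, a random block matrix with the COMP decoder succeeds.

Suppose that $k_f$ families of size $M$ are infected on average, each at rate $p\ge 1/2$, and let $k=pMk_f$. Then the threshold is
$$\frac{\min\{k\ln k,\; Mk_f\ln k_f\}}{(\ln 2)^2}.$$
For general rates it is given by a variational formula involving a single test. It follows that community structure, which saves an unbounded factor with two stages of testing, saves only a constant factor with one.

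## 1 Introduction

Group testing identifies the infected members of a population from tests on pooled samples. Non-adaptive testing, in which all pools are fixed in advance, needs only one laboratory round. For independent infections, its cost is known up to lower-order terms (Coja-Oghlan et al., 2020).

Nikolopoulos et al. (2021) asked for the most efficient way to test a population whose infections cluster in known families. They gave counting and entropy lower bounds, and an adaptive algorithm that approaches them in some regimes. Their non-adaptive design reduces the number of tests by tolerating false positives. The cost of identifying everybody in one round was left open.

This paper determines that cost. The key observation is that *a test matrix can make the errors within a family occur together*. For independent infections, the optimal lower bound comes from computing the expected number of members about whom the tests say nothing. In a community, this expectation can be large even though, with high probability, there is no such member. The threshold is instead governed by fractional moments.

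Assume that there are $F$ families of size $M$, of which $k_f$ are infected on average. We prove the following.

- Every non-adaptive algorithm with at most $(1-\varepsilon)T^\star$ tests fails with high probability, where $T^\star=Mk_f\ln k_f/C$ and $C$ is defined in (2) below (Theorem 1).
- A polynomial-time algorithm with at most $(1+\varepsilon)T^\star$ tests succeeds with high probability (Theorem 2).
- For a common infection rate $p$, the threshold has the closed form in the abstract whenever $p\ge1/2$ or $M\le k_f$. For $p\geq 1/2$, the optimal design changes at $M=k_f^{(1-p)/p}$ (Theorem 3).
- When rates vary between families, the threshold can lie strictly below both terms of that closed form (Theorem 4).

Section 2 gives the model, Section 3 the lower bound and Section 4 the algorithm. Section 5 evaluates the threshold.

**Note:** All proofs are in the Appendix.

## 2 Background and notation

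We write "whp" for "with probability tending to one", and set
$$c=(\ln2)^2,\qquad f(u)=-\ln(1-u).$$

### 2.1 Traditional group testing

Let $U_i=1$ if member $i$ is infected and $U_i=0$ otherwise. A test is a set of members, and it is positive exactly when it contains an infected member. A non-adaptive algorithm consists of a test matrix $\mathbf G\in\{0,1\}^{T\times n}$ and a decoder, both possibly randomized. It *succeeds* if it outputs the whole vector $\mathbf U$ correctly. The COMP decoder declares a member healthy exactly when that member lies in a negative test (Chan et al., 2014).

**Known results.** If $k=n^{\theta+o(1)}$ uniformly chosen members are infected, with $0<\theta<1$, the threshold for success whp is
$$T_{\rm trad}=\max\Big\{k\log_2\frac nk,\ \frac{k\ln k}{c}\Big\}\tag{1}$$
(Coja-Oghlan et al., 2020). Bay et al. (2020) extend this to denser regimes, for both the uniform and the i.i.d. prior. Aldridge et al. (2019) survey the area.

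### 2.2 Community and infection model

The $n=FM$ members form $F$ known, disjoint families of size $M$. Fix a distribution $\mu$ with finite support in $(0,1)$.

- Each family $j$ is infected independently with probability $q$.
- An infected family draws a rate $P_j\sim\mu$ independently. For all other families, $P_j=0$.
- Given the rates, each member of family $j$ is infected independently with probability $P_j$.

The algorithm knows $q$ and $\mu$, but not the rates. When $\mu$ is a point mass at $p$, this is the symmetric probabilistic model (II) of Nikolopoulos et al. (2021).

Let $P$ denote a sample from $\mu$. Put $\bar p=\mathbb EP$ and $r=1-\max\operatorname{supp}\mu$, and fix $p_0>0$ with $\operatorname{supp}\mu\subset[p_0,1-p_0]$. Define
$$k_f=qF,\qquad N=Mk_f,\qquad k=\bar pN,\qquad a=\ln k_f .$$
Thus $N$ is the expected number of members of infected families, and $k$ is the expected number of infected members. We let $F\to\infty$ with
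$$\frac{\ln k_f}{\ln F}\to\alpha\in(0,1),\qquad M\to\infty,\qquad \frac{\ln M}{\ln k_f}\to\beta\in[0,\infty).$$
Families may therefore grow arbitrarily slowly or like any power of $F$. Note that $\ln k\sim\ln N\sim(1+\beta)a$.

### 2.3 Other related work

Ahn et al. (2021) study adaptive testing in a stochastic block model. Jain et al. (2024) give two-stage community algorithms with bounded pool sizes. General set systems and correlated priors are treated by Gonen et al. (2022) and Nikpey et al. (2024). Lau et al. (2022) and Li et al. (2026) study non-adaptive testing with structured priors. None of these works gives the non-adaptive threshold for the model above.

Our lower bound builds on the use of disguised members and correlation inequalities by Mézard and Toninelli (2011) and Aldridge (2019). Passing to a denser population and pruning the matrix are ideas of Coja-Oghlan et al. (2020). What is new is the separate control of randomness between families and within families.

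Our matrix keeps the two-part block structure of Nikolopoulos et al. (2021). Idalino and Moura (2022) use identity blocks for zero-error testing, and Johnson et al. (2019) analyze near-constant column weights. The fractional-power union bound in our analysis is due to Gallager (1965).

## 3 Lower bound on the number of tests

Call the nonempty intersection of a test with a family a *group*. A *profile* is a nonzero, finitely supported sequence $\lambda=(\lambda_m)_{m\ge1}$ of nonnegative numbers. It describes a test that contains, on average, $\lambda_m$ groups of size $m$ from infected families.

With independent $J_m\sim\mathrm{Poisson}(\lambda_m)$ and $P_{m,h}\sim\mu$, let
$$W_\lambda=\prod_{m\ge1}\prod_{h=1}^{J_m}(1-P_{m,h})^m .$$
This represents the probability, given the rates, that the test is negative. For $0<s\le1$, define
$$\psi_m(s;\lambda)=-\ln\mathbb E\big[(1-r^{m-1}W_\lambda)^s\big],\qquad v_m(\lambda)=\sup_{0<s\le1}\frac{\psi_m(s;\lambda)}{1+\beta s}.$$
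One can read $v_m$ as the value of the test to a member who enters it with $m-1$ relatives. Finally, set
$$C=\sup_\lambda\sum_m m\lambda_mv_m(\lambda),\qquad T^\star=\frac{Mk_f\ln k_f}{C}.\tag{2}$$
The constant $C$ depends only on $\mu$ and $\beta$.

**Lemma 1.** *Let $C_0=c\max\{1,\,1/(\bar p(1+\beta))\}$. Then $C_0\le C\le c/\bar p$.*

**Theorem 1 (Non-adaptive community bound).** *Fix $\varepsilon\in(0,1)$. Any non-adaptive algorithm with $T\le(1-\varepsilon)T^\star$ tests succeeds with probability $o(1)$. This holds even if its decoder is told all the rates $P_j$.*

**Observations:** (a) The entropy bound of Nikolopoulos et al. (2021) has order $k_f\ln F+N$. Two stages attain this order, by first finding the infected families and then testing their members individually. Theorem 1 shows that one stage costs more by a factor of order at least $\min\{M,\ln F\}$.

(b) The traditional argument corresponds to $s=1$ and suggests the bound $k\ln k/c$. By Lemma 1 and Theorem 2, that bound is false when $1+\beta>1/\bar p$.

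## 4 Non-adaptive algorithm

Fix $\varepsilon>0$. Choose a profile $\lambda$, and exponents $s_m\in(0,1]$ on its support, such that
$$u_m=\frac{\psi_m(s_m;\lambda)}{1+\beta s_m}\qquad\text{satisfy}\qquad C':=\sum_m m\lambda_mu_m\ge\frac C{1+\varepsilon}.$$
If $\beta=0$, use groups of size one only, with $\lambda_1=\ln2/\bar p$ and $s_1=1$. This gives $C'=c/\bar p=C$.

Let $d$ be a common multiple of the sizes in the support of $\lambda$. We may assume that $d$ divides $M$ (see Appendix B).

**Test matrix structure.** The matrix consists of two sub-matrices.

▷ $\mathbf G_1$ has $\lceil10k_f\ln F\rceil$ rows. Each family joins each row as a whole, independently with probability $1/k_f$.

▷ $\mathbf G_2$ has $B=\lceil(1+\varepsilon)dk_fa/C'\rceil$ block rows, each consisting of $M/d$ tests. It is filled as follows.

1. Assign *type* $m$ to a fraction $m\lambda_mu_m/C'$ of the families, up to rounding.
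2. Cut each family of type $m$ into $d/m$ *parts* of $mM/d$ members.
3. Each part of type $m$ chooses $D_m=\lceil(1+\varepsilon)a/u_m\rceil$ distinct block rows uniformly at random.
4. In each chosen block row, deal the members of the part uniformly at random into the tests, $m$ per test.

All random choices are independent.

**Decoding.** Apply COMP to the whole matrix.

**Theorem 2 (Achievability).** *This algorithm uses at most $((1+\varepsilon)^2+o(1))T^\star$ tests and succeeds whp.*

Theorems 1 and 2 show that $T^\star$ is a sharp threshold for every $\mu$, $\alpha$ and $\beta$ in our model.

**Observation:** If only groups of size one are used, each family places a random permutation matrix in $D_1$ block rows. The design of Nikolopoulos et al. (2021) places an identity matrix in one block row.

## 5 Evaluation of the threshold

The equality $C=C_0$ is equivalent to
$$T^\star\sim\frac{\min\{k\ln k,\ Mk_f\ln k_f\}}{(\ln2)^2}.\tag{3}$$

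**Theorem 3 (Common infection rate).** *Let $\mu$ be a point mass at $p\in(0,1)$. Then (3) holds in each of the following cases:*

*(i) $p\ge1/2$;  (ii) $\beta\le1$;  (iii) $\beta\ge2+1/p$.*

*In all cases, $C_0\le C\le(1+3p)C_0$.*

**Observations:** (a) The two terms in (3) come from different designs. The first uses $\lambda_1=\ln2/p$, so that half of the *tests* are negative. The second uses $\lambda_1=\ln2$, so that half of the *block rows* contain no infected family. For $p\ge1/2$, the better of these two designs is asymptotically optimal among all matrices. The switch occurs at $\beta=(1-p)/p$. For $p=0.8$, for example, it occurs at $M=k_f^{1/4}$.

(b) Whenever (3) holds, comparison with (1) gives the exact benefit of community structure:
$$\frac{T_{\rm trad}}{T^\star}\to\frac{\max\{\frac{1-\alpha}{\alpha}\ln2,\ 1+\beta\}}{\min\{1+\beta,\ 1/p\}}.$$
In particular, there is no first-order benefit if $\frac{1-\alpha}{\alpha}\ln2\le1+\beta\le1/p$.

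When the rates vary, (2) cannot in general be replaced by (3).

**Theorem 4 (Varying infection rates).** *If $\beta=1/\bar p-1$ and $\mathbb E\ln(1/P)>\beta$, then $C>C_0$.*

For example, let $M=k_f$, and let an infected family have rate $0.1$ or $0.9$ with equal probability. Then $T^\star$ is below both terms of (3) by a constant factor.

## 6 Conclusions

We determined the sharp threshold for exact non-adaptive recovery in the probabilistic community model with growing families. It exceeds the entropy bound by an unbounded factor, and it is attained by a block matrix with the COMP decoder.

For a common rate $p<1/2$ and $1<\beta<2+1/p$, the threshold (2) is exact, but we have evaluated it in closed form only up to a factor $1+3p$. We conjecture that (3) holds there too. Our lower bound does not use $M\to\infty$, but for bounded $M$ the cost of $\mathbf G_1$ is no longer negligible, and we do not claim a matching upper bound. Noisy tests and the combinatorial community model are not treated.

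---

# Appendix

We use the following standard facts.

- **Harris's inequality** (Harris, 1960). If $g_1,\dots,g_h$ are nonnegative, coordinatewise nondecreasing functions of independent real random variables, then $\mathbb E\prod g_i\ge\prod\mathbb Eg_i$.
- **Maclaurin's inequality.** Given $B$ nonnegative numbers with mean $A$, the average of their products over all subsets of size $D$ is at most $A^D$.
- The function $\ln u\,\ln(1-u)$ on $(0,1)$ is maximized at $u=1/2$. Equivalently,
$$t\,f(e^{-t})\le c\qquad(t>0).\tag{4}$$
- For $0<s\le1$ and $w\in[0,1]$, the binomial series gives
$$(1-w)^s=1-\sum_{\ell\ge1}\kappa_\ell w^\ell\qquad\text{with all }\kappa_\ell=\kappa_\ell(s)\ge0.\tag{5}$$

The Poisson generating function also gives
$$\mathbb EW_\lambda^\ell=\exp\Big(-\sum_m\lambda_m\,\mathbb E\big[1-(1-P)^{m\ell}\big]\Big).\tag{6}$$

## A Appendix for Section 3: The lower bound

### A.1 Proof of Lemma 1

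Since $f$ is convex and $f(0)=0$, we have $f(yu)\le yf(u)$ for $y\in[0,1]$. Together with (5), this gives
$$\psi_m(s;\lambda)=f\Big(\sum_\ell\kappa_\ell r^{(m-1)\ell}\,\mathbb EW_\lambda^\ell\Big)\le r^{m-1}\psi_1(s;\lambda).\tag{7}$$
Moreover, $\psi_1(s;\lambda)\le\psi_1(1;\lambda)=f(e^{-\Lambda})$, where
$$\Lambda=\sum_m\lambda_m\mathbb E[1-(1-P)^m]\ge\sum_m m\lambda_m\mathbb E[P(1-P)^{m-1}]\ge\bar p\sum_m m\lambda_mr^{m-1}.$$
Hence $\sum_m m\lambda_mv_m\le\Lambda f(e^{-\Lambda})/\bar p\le c/\bar p$, by (4).

For the lower bound, use groups of size one. Taking $\lambda_1=\ln2$ and $s\downarrow0$ gives $C\ge c$. Taking $\lambda_1=\ln2/\bar p$ and $s=1$ gives $C\ge c/(\bar p(1+\beta))$. ∎

### A.2 Proof of Theorem 1

By conditioning on the algorithm's randomness, we may assume that it is deterministic. All estimates below are uniform over test matrices.

Call a member *free* if its family is infected and flipping its state changes no test result. We show that whp there are many free members.

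**Step 1: Passing to a denser population.** For large $F$, we have $q<a^{-6}$. Generate the infected families by first keeping each family independently with probability $qa^6$, and then infecting each kept family with probability $a^{-6}$. Whp $(1+o(1))k_fa^6$ families are kept.

Condition on such a set and delete the other families, which contain no infections. For the rest of this proof, $q$ and $n$ refer to the reduced population, while $k_f$, $N$ and $a$ are unchanged. Thus
$$q=a^{-6},\qquad qn=(1+o(1))N,\qquad\ln n=O(a),\qquad T=O(aqn).$$

**Step 2: Pruning.** For the analysis, modify the tests in the following order.

1. Empty every test with more than $a^2/q$ groups.
2. Remove from each remaining test all groups with more than $a^2$ members.
3. Remove from all tests every member that still lies in more than $a^6$ tests.

After the second operation, the test sizes sum to at most $Ta^4/q=O(a^5n)$. The third operation therefore affects only $O(n/a)$ members.

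Let $\mathcal E$ be the event that there are at least two infected members in every test emptied in the first operation, and in every group of an infected family removed in the second. There are $e^{O(a)}$ such conditions. By the binomial lower tail bound, each fails with probability $e^{-\Omega(a^2)}$. So $\mathcal E$ holds whp.

Let $n_m(t)$ be the number of groups of size $m$ in the pruned test $t$, and put
$$\lambda_m(t)=q\max\{n_m(t)-1,0\}.$$
In each pruned test, mark one group of each size that occurs. A *candidate* is a member that lies in no marked group and was not removed in the third operation. At most $Ta^4=O(n/a)$ members lie in marked groups, so there are $n-o(n)$ candidates.

Call a candidate *disguised* if each pruned test containing it contains another infected member. On $\mathcal E$, a disguised candidate in an infected family is free, because each original test containing it then contains another infected member.

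**Step 3: Many candidates have small total value.** For a candidate $i$ in a pruned test $t$, let
$$X_{it}=-\ln\mathbb P\big(t\text{ contains an infected member other than }i\mid(P_j)_j\big).$$
This is a nonincreasing function of the rates. It is either infinite or at most $\ln(1/p_0)$.

Let $\mathbb P_i$ and $\mathbb E_i$ denote conditioning on the family of $i$ having rate $1-r$. Let $m$ be the size of the group of $i$ in $t$, and put $v_{it}=v_m(\lambda(t))$. We claim that
$$\mathbb E_i\,e^{-sX_{it}}\ge e^{-(1+\beta s)v_{it}}\qquad(0<s\le1).\tag{8}$$

Under $\mathbb P_i$, we have $e^{-X_{it}}=1-r^{m-1}W'$, where $W'$ is the conditional probability that the other groups in $t$ contain no infection. For each $m'$, at least $\lambda_{m'}(t)/q$ of these groups have size $m'$. Independence, the bound $1-u\le e^{-u}$ and (6) give
$$\mathbb E_i(W')^\ell\le\mathbb EW_{\lambda(t)}^\ell\qquad(\ell\ge1).$$
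By (5), the left side of (8) is then at least $e^{-\psi_m(s;\lambda(t))}$. This proves the claim.

The group of $i$ is unmarked, so $\lambda_m(t)\ge q$. Consequently,
$$v_{it}\le f(e^{-q\bar p})=O(\ln a).\tag{9}$$

A test $t$ has at most $m\lambda_m(t)/q$ candidates in groups of size $m$. Writing $V_i=\sum_{t\ni i}v_{it}$, the definition of $C$ gives
$$\sum_{i\text{ candidate}}V_i\le\frac{TC}q\le(1-\varepsilon+o(1))\,an.$$
By Markov's inequality, at least $\varepsilon n/3$ candidates have $V_i\le(1-\varepsilon/2)a$. Call these candidates *weak*.

**Step 4: From fractional moments to a single event.** The next lemma gives two bounds at once. The first will yield concentration over the family rates, and the second concentration over the members' states.

**Lemma 2.** *For each weak candidate $i$, there is an integer $y_i\ge0$ such that $x_i=-\ln\mathbb P_i\big(\sum_{t\ni i}X_{it}\le y_i\big)$ satisfies*
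$$x_i\le V_i+o(a),\qquad x_i+y_i\le(1+\beta)V_i+o(a),$$
*uniformly in $i$.*

*Proof.* If $i$ lies in no pruned test, take $y_i=0$. Otherwise, by (9), we can split its tests into $g=O(\sqrt a)$ batches, such that each batch $b$ has $w_b:=\sum_{t\in b}v_{it}\le\sqrt a$.

Put $S_b=\sum_{t\in b}X_{it}$. Its finite values are at most $R=\lceil a^6\ln(1/p_0)\rceil$. Define $I_b(y)=-\ln\mathbb P_i(S_b\le y)$, where $y$ ranges over those elements of $\{1,\dots,R\}$ for which this is finite. Harris's inequality and (8) give
$$e^{-(1+\beta s)w_b}\le\mathbb E_i\,e^{-sS_b}\le\sum_ye^{-I_b(y)-s(y-1)}.$$
With $w_b'=w_b+1+\ln R$, it follows that
$$\min_y\Big\{(1-s)\big[I_b(y)-w_b'\big]+s\big[I_b(y)+y-(1+\beta)w_b'\big]\Big\}\le0.\tag{10}$$
This holds for $0<s\le1$, and by continuity also for $s=0$.

By the minimax theorem for finite games, there is a distribution $\nu_b$ on the values $y$ under which both brackets in (10) have nonpositive mean. Hence the polytope of tuples of distributions $(\nu_b)_b$ satisfying
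$$\sum_b\mathbb E_{\nu_b}I_b(y)\le\sum_bw_b',\qquad\sum_b\mathbb E_{\nu_b}[I_b(y)+y]\le(1+\beta)\sum_bw_b'$$
is nonempty.

Apart from nonnegativity, this polytope is defined by $g+2$ constraints. A vertex therefore has at most $g+2$ nonzero coordinates. So at a vertex, all but at most two of the $\nu_b$ are point masses, say at $y_b$. For each exceptional batch, choose $y_b$ by (10) with $s=1$, so that $I_b(y_b)+y_b=O(\sqrt a)$.

Take $y_i=\sum_by_b$. The events $\{S_b\le y_b\}$ are increasing in the rates, so Harris's inequality gives $x_i\le\sum_bI_b(y_b)$. Since $\sum_bw_b'=V_i+O(\sqrt a\ln a)$, both bounds follow. ∎

**Step 5: Concentration over the rates.** For large $F$, every weak candidate satisfies
$$x_i\le(1-\varepsilon/3)\ln k_f,\qquad x_i+y_i\le(1-\varepsilon/3)\ln N.$$
In particular, $y_i=O(a)$. So there is a set $\mathcal S$ of $\Omega(n/a)$ weak candidates with a common value $y_i=y$.

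For $i\in\mathcal S$, let $A_i$ be the event that the family of $i$ has rate $1-r$ and that $\sum_tX_{it}\le y$. Let $Z$ be the number of these events that occur. Since $\mathbb P(A_i)=q\,\mu(\{1-r\})\,e^{-x_i}$,
$$\mathbb EZ\ge\Omega(1/a)\cdot\max\big\{Mk_f^{\varepsilon/3},\ e^yN^{\varepsilon/3}\big\}.\tag{11}$$

Call two members *neighbors* if they are equal or share a pruned test. By Step 2, each member has $a^{O(1)}$ neighbors. The event $A_i$ depends only on the rates of the families of the neighbors of $i$. Each family contains a neighbor of at most $Ma^{O(1)}$ members. Thus $A_i$ is independent of $A_{i'}$ for all but $Ma^{O(1)}$ indices $i'$, and
$$\operatorname{Var}Z\le Ma^{O(1)}\,\mathbb EZ=o\big((\mathbb EZ)^2\big)$$
by the first term in (11). Chebyshev's inequality gives $Z\ge\mathbb EZ/2$ whp.

**Step 6: Concentration over the members.** Fix rates with $Z\ge\mathbb EZ/2$. The members' states are now independent. If $A_i$ holds, Harris's inequality shows that $i$ is disguised with probability at least $\prod_te^{-X_{it}}\ge e^{-y}$.

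Let $Z'$ count the disguised $i\in\mathcal S$ for which $A_i$ holds. By the second term in (11), its conditional mean is $\Omega(N^{\varepsilon/3}/a)$. Whether $i$ is disguised depends only on the states of its neighbors. So the conditional variance of $Z'$ is at most $a^{O(1)}$ times its conditional mean.

Hence $Z'\ge K:=N^{\varepsilon/4}$ whp. Together with $\mathcal E$, this shows that whp there are at least $K$ free members.

**Step 7: Free members prevent recovery.** Fix any rates and reveal them to the decoder. Let $\mathcal U$ be the set of infection vectors that are decoded correctly and have at least $K$ free members.

For $\mathbf u\in\mathcal U$ and a free member $i$, let $\mathbf u^i$ be $\mathbf u$ with coordinate $i$ flipped. The decoder outputs $\mathbf u$ on the test results of $\mathbf u^i$. So the vectors $\mathbf u^i$ are distinct for distinct pairs $(\mathbf u,i)$. Each has conditional probability at least $p_0$ times that of $\mathbf u$. Summing gives
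$$Kp_0\,\mathbb P\big(\mathbf U\in\mathcal U\mid(P_j)_j\big)\le1.$$
The success probability is therefore at most $1/(Kp_0)+o(1)=o(1)$. ∎

## B Appendix for Section 4: The non-adaptive algorithm

### B.1 Proof of Theorem 2

The matrix $\mathbf G_1$ has $O(k_fa)=o(Na)$ rows, because $M\to\infty$. The matrix $\mathbf G_2$ has $BM/d=(1+\varepsilon+o(1))Na/C'$ rows. This gives the stated number of tests.

COMP succeeds if every healthy member lies in a negative test, so it remains to prove that this holds whp.

If $d$ does not divide $M$, add fewer than $d$ imaginary members to each family. For the analysis, let them follow the same infection law. Deleting them afterwards cannot turn a negative test positive, and the number of tests changes by a factor $1+o(1)$.

**Non-infected families.** Whp at most $2k_f$ families are infected. In that case, a given row of $\mathbf G_1$ is negative and contains a given non-infected family with probability at least
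$$k_f^{-1}(1-1/k_f)^{2k_f}\ge\frac1{8k_f}$$
for large $F$. So the probability that some non-infected family lies in no negative test is at most $F\cdot F^{-10/8}=o(1)$.

**Infected families.** From now on, we consider only parts of infected families. For a part $\nu$ of type $m$, define two quantities.

- $w_\nu$ is the probability that a uniformly chosen set of $m$ of its members is entirely healthy.
- $z_\nu$ is the probability that $m-1$ uniformly chosen partners of a given healthy member are all healthy. If the part has no healthy member, put $z_\nu=1$.

If a fraction $\hat p_\nu$ of the part is infected, then $w_\nu=(1-\hat p_\nu)^m+O(1/M)$ and $z_\nu\ge(1-\hat p_\nu)^{m-1}-O(1/M)$. The following hold whp, for suitable vanishing error terms.

(a) There are $K_m=(1+o(1))k_f\lambda_mu_md/C'$ parts of type $m$. Hence $K_mD_m/B\to\lambda_m$.

(b) The empirical law of $w_\nu$ over the parts of type $m$ converges to the law of $(1-P)^m$.

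(c) Every part of type $m$ has $z_\nu\ge\zeta_m$, for deterministic numbers $\zeta_m\in[0,1]$ with $\zeta_m\to r^{m-1}$.

Here (a) follows from the law of large numbers. So does (b), because $\hat p_\nu$ differs from the rate of its family by $O(M^{-1/2})$ in mean. For $m=1$, (c) holds with $\zeta_1=1$. Sizes $m\ge2$ are used only when $\beta>0$. Then $M\ge k_f^{\beta/2}$ for large $F$, and (c) follows from Hoeffding's inequality and a union bound.

Fix infected families and infection vectors satisfying (a)–(c). Only the matrix is now random.

For a block row $b$, let $W_b$ be the product of $w_\nu$ over the parts that choose $b$. Define
$$A_m=\frac1B\sum_{b=1}^B(1-\zeta_mW_b)^{s_m}.$$
Parts choose $b$ independently. So by (a), (b) and (6),
$$\mathbb EW_b^\ell=\prod_m\ \prod_{\nu\text{ of type }m}\Big(1-\frac{D_m}B(1-w_\nu^\ell)\Big)\to\mathbb EW_\lambda^\ell$$
for each $\ell$. These variables are bounded, so $W_b$ converges in law to $W_\lambda$. Therefore $\mathbb EA_m\to e^{-\psi_m(s_m;\lambda)}$.

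Changing the block rows of one part changes $A_m$ by $O(a/B)=O(1/k_f)$, and there are $O(k_f)$ parts. By the bounded differences inequality, whp
$$A_m\le\theta_m:=\exp\Big(-\frac{\psi_m(s_m;\lambda)}{1+\varepsilon/2}\Big)\qquad\text{for every type }m.\tag{12}$$

Now fix a part $\nu$ of type $m$, and write $s=s_m$. Say that $\nu$ *fails* if one of its healthy members lies in no negative test of $\mathbf G_2$. Let $\mathcal B_\nu$ be its set of block rows. Define $W_b^\nu$ and $A_m^\nu$ as above, but with $\nu$ omitted. They are independent of $\mathcal B_\nu$, and $A_m^\nu\le A_m$.

Given the block rows of all parts, the dealings are independent. A given healthy member of $\nu$ therefore has only positive tests in $\mathbf G_2$ with probability $\prod_{b\in\mathcal B_\nu}(1-z_\nu W_b^\nu)$. A union bound, (c) and the inequality $\min\{1,x\}\le x^s$ give
$$\mathbb P(\nu\text{ fails}\mid\text{all block choices})\le M^s\prod_{b\in\mathcal B_\nu}(1-\zeta_mW_b^\nu)^s.$$
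By Maclaurin's inequality, the average of the right side over $\mathcal B_\nu$ is at most $M^s(A_m^\nu)^{D_m}$. Since (12) implies $A_m^\nu\le\theta_m$,
$$\mathbb P\big(\nu\text{ fails and (12) holds}\big)\le M^s\theta_m^{D_m}\le\exp\Big(\Big[\beta s+o(1)-\frac{1+\varepsilon}{1+\varepsilon/2}(1+\beta s)\Big]a\Big)=o(1/k_f).$$
A union bound over the $O(k_f)$ parts completes the proof. ∎

## C Appendix for Section 5: Evaluation of the threshold

### C.1 Groups of size one

**Lemma 3.** *Let $J\sim\mathrm{Poisson}(\lambda)$ with $\lambda>0$. For $0<p<1$ and $0<s\le1$,*
$$-\lambda\ln\mathbb E\big[(1-(1-p)^J)^s\big]\le c\Big(1-s+\frac sp\Big).$$

*Proof.* Write $h_u=1-(1-u)^J$, with $h_1=\mathbf 1\{J\ge1\}$. Let $\pi$ be the point of $[p,1]$ nearest to $(\ln2)/\lambda$. Put $\omega=e^{-\lambda\pi}$, so that $\mathbb Eh_\pi=1-\omega$.

Let $Q$ be the law with density $h_\pi/(1-\omega)$ relative to the law of $J$. It is supported on $J\ge1$. Define
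$$x=\mathbb E_Q\ln\frac{h_\pi}{1-\omega},\qquad z(u)=x-\mathbb E_Q\ln h_u\quad(p\le u\le\pi).$$
Jensen's inequality gives
$$-\ln\mathbb Eh_p^s=-\ln\mathbb E_Q\frac{(1-\omega)h_p^s}{h_\pi}\le(1-s)x+s\,z(p).$$
It therefore suffices to prove that $\lambda x\le c$ and $\lambda z(p)\le c/p$.

*The bound on $x$.* If $\pi=1$, then $x=f(e^{-\lambda})$ and (4) applies.

If $\pi<1$, then $\lambda\pi\ge\ln2$, so $\gamma:=\omega^2/(1-\omega)^2\le1$. We have $\operatorname{Var}h_\pi=\omega^2(\omega^{-\pi}-1)$. Applying Jensen's inequality first to the logarithm and then to $t\mapsto t^\pi$,
$$x\le\ln\frac{\mathbb Eh_\pi^2}{(1-\omega)^2}=\ln(1-\gamma+\gamma\omega^{-\pi})\le\pi\ln\Big(1-\gamma+\frac\gamma\omega\Big)=\pi f(\omega).$$
Again (4) gives $\lambda x\le c$.

*The bound on $z$.* Since $z(\pi)=f(\omega)$, (4) gives $\lambda z(\pi)\le c/\pi$. This settles the case $\pi=p$.

If $\pi>p$, then $\lambda\pi\le\ln2$. For $J\ge1$, the function $u\mapsto h_u$ is concave and vanishes at zero, so $h_\pi/h_u\le\pi/u$ for $u\le\pi$. Also, $\mathbb E[J(1-u)^{J-1}]=\lambda e^{-\lambda u}$. For $p\le u<\pi$, we obtain
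$$-\lambda z'(u)=\lambda\,\mathbb E_Q\frac{J(1-u)^{J-1}}{h_u}\le\frac1{u^2}\cdot\frac{\lambda\pi\cdot\lambda ue^{-\lambda u}}{1-\omega}\le\frac1{u^2}\cdot\frac{(\lambda\pi)^2}{e^{\lambda\pi}-1}\le\frac c{u^2}.$$
The last two steps use that $te^{-t}$ and $t^2/(e^t-1)$ increase on $(0,\ln2]$. Integrating from $p$ to $\pi$ gives
$$\lambda z(p)\le\frac c\pi+c\Big(\frac1p-\frac1\pi\Big)=\frac cp.\qquad∎$$

### C.2 Proof of Theorem 3

Here $r=1-p$ and $W_\lambda=r^{\sum_m mJ_m}$. By Lemma 1, only upper bounds on $C$ are needed. Since $1+\beta s=(1-s)+s(1+\beta)$, Lemma 3 implies that
$$\lambda_1v_1(\lambda)\le C_0\quad\text{for every profile with groups of size one only.}\tag{13}$$

**Case (i).** If $p\ge1/2$, then $mr^{m-1}\le1$ for every $m$. So (7) gives $mv_m(\lambda)\le v_1(\lambda)$.

Shrinking every group to one member can only increase $W_\lambda$, and hence $v_1$. The resulting profile has groups of size one only, with mean number $\sum_m\lambda_m$. So (13) gives $\sum_m m\lambda_mv_m(\lambda)\le C_0$.

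**Case (ii).** We may assume that $p<1/2$. Primes on $\psi$ and $v$ refer to the model with rate $1/2$ and the same $\beta$.

In the definition of $\psi_m$, the test has $H=m-1+\sum_{m'}m'J_{m'}$ other members from infected families. Retain each independently with probability $\rho=2p$, and let $H'$ be the number retained. Then $\mathbb E[2^{-H'}\mid H]=r^H$. Concavity of $t\mapsto t^s$ gives
$$\mathbb E(1-r^H)^s\ge\mathbb E(1-2^{-H'})^s.$$
The retained members of the other families have the profile
$$\lambda_h'=\sum_m\lambda_m\,\mathbb P(\mathrm{Bin}(m,\rho)=h),\qquad h\ge1.$$
Conditioning on the number of retained relatives, and using convexity of $-\ln$, we get
$$\psi_m(s;\lambda)\le\sum_{h\ge1}\mathbb P(\mathrm{Bin}(m-1,\rho)=h-1)\,\psi_h'(s;\lambda').$$
The same inequality follows for $v_m$ and $v_h'$. Now
$$m\,\mathbb P(\mathrm{Bin}(m-1,\rho)=h-1)=\frac h\rho\,\mathbb P(\mathrm{Bin}(m,\rho)=h).$$
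Case (i) and $\beta\le1$ therefore give
$$\sum_m m\lambda_mv_m(\lambda)\le\frac1\rho\sum_hh\lambda_h'v_h'(\lambda')\le\frac1{2p}\cdot\frac{2c}{1+\beta}=C_0.$$

**Case (iii) and the general bound.** Both follow from
$$C\le c\max\Big\{1,\ \frac{1/p+3}{1+\beta}\Big\},\tag{14}$$
which we now prove. Put $L=\sum_{m\ge2}mJ_m$ and
$$\phi(b)=\sup_{0<s\le1}\frac{-\ln\mathbb E(1-r^{b+J_1})^s}{1+\beta s}.$$
Convexity of $-\ln$ gives $v_m(\lambda)\le\mathbb E\,\phi(L+m-1)$. The Poisson identity $\mathbb E[J_mg(J_m)]=\lambda_m\mathbb E\,g(J_m+1)$ then yields
$$\sum_m m\lambda_mv_m(\lambda)\le\mathbb E\big[\lambda_1\phi(L)+L\,\phi(L-1)\big],$$
where terms with coefficient zero are omitted.

If $L=0$, the bracket is at most $C_0$, by (13). Otherwise $L\ge2$. For $b\ge1$, Jensen's inequality gives $\phi(b)\le\mathbb Ef(r^{b+J_1})/(1+\beta)$. By the Poisson identity again, the bracket is at most
$$\frac{\mathbb E\big[(L+J_1)f(r^{L+J_1-1})\mid L\big]}{1+\beta}\le\frac{\sup_{j\ge2}jf(r^{j-1})}{1+\beta}.$$

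It remains to show that $jf(r^{j-1})\le c(1/p+3)$ for $j\ge2$. Put $x=1-r^{j-1}\ge p$. Then $f(r^{j-1})=\ln(1/x)$ and $j-1=f(x)/f(p)$. Using (4), together with $f(p)\ge p$ and $f(x)\le x/(1-x)$,
$$(j-2)\ln\frac1x=f(x)\ln\frac1x\cdot\Big(\frac1{f(p)}-\frac1{f(x)}\Big)\le c\Big(\frac1p-\frac1x+1\Big).$$
Maximizing over $x>0$ also gives
$$2\ln\frac1x-\frac cx\le2\ln\frac2c-2<0.86<2c.$$
Adding the last two inequalities gives $j\ln(1/x)\le c(1/p+3)$, which proves (14). ∎

### C.3 Proof of Theorem 4

Since $\bar p(1+\beta)=1$, we have $C_0=c$. Take the profile with groups of size one only and $\lambda_1=\ln2$. Then $\mathbb P(J_1\ge1)=1/2$, and $f(W_\lambda)\le\ln(1/p_0)$ on this event. As $s\downarrow0$,
$$\psi_1(s;\lambda)=\ln2+s\,\mathbb E[f(W_\lambda)\mid J_1\ge1]+O(s^2).$$
Given $J_1\ge1$, we have $J_1=1$ with probability $\ln2$, and in that case $f(W_\lambda)=\ln(1/P_{1,1})$. Hence
$$\lambda_1\psi_1(s;\lambda)\ge c\big(1+s\,\mathbb E\ln(1/P)\big)-O(s^2).$$
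For small $s>0$, this exceeds $c(1+\beta s)$. Therefore $C>c=C_0$. ∎
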